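\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fair Recommendation for Intersecting Groups\\ without Collecting Demographics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender that ignores group membership can incur linear regret, yet membership is often what users least want to disclose. We consider a platform that recommends $K$ of $n$ items to users in $G$ intersecting groups for $T$ rounds. Memberships and served slates stay on the user's device, and the platform receives only an $\eps$-locally private report. We first show that, for $K=1$ and $\eps\le1$, a survey fixed in advance needs $2^{\Omega(\sqrt G)}$ users to bring every group's per-round regret down to a small multiple of $1/G$. This exponent is tight up to logarithmic factors. In contrast, for $\eps\le1$, an adaptive platform gives every group regret $O(K\sqrt{nGT}/\eps)$ from one noisy like-or-dislike bit per user. Our main result is that, at every privacy level, the minimax group regret is
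\[
\Phi=K\sqrt{\frac{nGT}{\min\{\eps,K\}\,\min\{\eps,G\}}}
\]
up to a factor $O(\sqrt{\log(2+\eps)})$. This holds when $n\ge2K$, $\Phi\le T$, and the population may change in response to earlier rounds. For i.i.d.\ users the same characterization holds at $K=1$, and within a further factor $\sqrt K$ for larger slates.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A recommendation platform has \emph{no group regret} if it serves each of many overlapping demographic groups about as well as that group's best fixed slate would. Ling and Ziani~\cite{LZ} study this goal when only the scores of served items are observed. They show that group-blind policies lose a linear amount of welfare once groups disagree about the best slate. They then propose three policies that read each user's memberships. One fits every intersection separately, and its regret bound can be exponential in the number of groups. The other two pool data at the group level and can have linear regret.

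These results suggest that a fair platform must collect demographic data. However, their lower bound concerns the choice of the slate, and that choice can be made on the user's own device. It does not say how much the \emph{learner} must find out about its users. This is a practical question, because attributes such as ethnicity, religion and health status often cannot be recorded. It is also a technical obstacle. The standard algorithms for group regret use the membership vector to decide which groups to update and how to correct for selection bias. We determine how group regret depends on the amount that each user reveals.

\paragraph{Summary of contributions.}
\begin{itemize}
\item Section~\ref{sec:model} describes a model in which the platform publishes a serving rule, the device applies it, and only an $\eps$-locally private report comes back.
\item Section~\ref{sec:survey} shows that collecting private data first and optimizing afterwards is exponentially costly. For $K=1$ and $\eps\le1$, a small per-round regret $\gamma$ requires $\exp(\Omega(\sqrt{\min\{G,1/\gamma\}}))$ users, and the exponent is tight up to logarithmic factors in $G$ and $1/\gamma$ (Theorem~\ref{thm:survey}).
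\item Section~\ref{sec:onebit} gives an adaptive protocol with regret $O(K\sqrt{nGT}/\eps)$ on every group for $\eps\le1$ (Proposition~\ref{prop:onebit}). It stores $n(G+1)$ numbers. Each user sends one randomized rating bit, with no group label and no item name. The protocol serves from a random priority list and credits the rating to the \emph{first entry of the list, whether or not that entry was used}.
\item Sections~\ref{sec:blocks} and~\ref{sec:limits} complete our main result (Theorem~\ref{thm:main}). For adaptive populations with $n\ge2K$ and $\Phi\le T$, the minimax group regret is $\Phi$ up to a factor $O(\sqrt{\log(2+\eps)})$. For bounded $\eps$, this determines the dependence on all five parameters up to a constant. For i.i.d.\ populations our lower bound is smaller by $\sqrt K$.
\end{itemize}

\section{Related Work}
\label{sec:related}
\noindent\textbf{Group Regret:}
Blum and Lykouris~\cite{BL} obtain regret guarantees for overlapping groups from sleeping experts~\cite{FSSW,BM}, and Acharya et al.~\cite{AAKRZ} make this approach oracle-efficient. With bandit feedback and $K=1$, the sleeping-experts algorithm of Nguyen and Mehta~\cite{NM} gives every group regret $O(\sqrt{nT\log(nG)})$. All of these learners observe which groups are active. In the batch setting, \cite{TH,GKR} build decision lists by repeatedly prepending a group that is poorly served. Audit-and-update methods of this kind can be run with statistical queries~\cite{HKRR}, and hence with local privacy~\cite{KLNRS}. That route gives polynomial sample complexity, but it does not by itself give $\sqrt T$ regret. We know of no earlier minimax rate for group regret under local privacy.

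\smallskip
\noindent\textbf{Private and Information-Limited Learning:}
Parity constraints with private sensitive attributes are studied in~\cite{JKMORSU,MOS}. Locally private bandits are studied in~\cite{ZCHLW} and semi-bandits in~\cite{CZZYCW}. Both measure regret on the whole population, and for additive rewards the locally private bound of~\cite{CZZYCW} has no lower bound matching it in the slate size. Exponential gaps between adaptive and non-adaptive local protocols are known for masked parities, decision lists and halfspaces~\cite{KLNRS,DaniF,DagF}. Those results concern classification error. A rule can have no group regret and still have large error, so they do not directly apply here.

\smallskip
\noindent\textbf{Techniques We Build On:}
Charging a sleeping expert the learner's own loss is standard~\cite{CV,NM}, as is mirror descent with Tsallis entropy~\cite{ABL}. Our random list is the stationary law of the move-to-front chain~\cite{Hen}, and plays the role of the fixed points in~\cite{BM}. Querying groups in blocks follows bandits with limited advice~\cite{Kale}. Our regret lower bounds hide one informative coordinate among many, as in~\cite{Shamir}. To obtain the dependence on $K$, we use Marton's coupling~\cite{Marton} to build a population that, like Kyle's informed trader~\cite{Kyle}, leaves the law of the public record unchanged. Section~\ref{sec:survey} uses moment matching and a random shift as in~\cite{DagF}, the degree argument of~\cite{NS}, and Chebyshev approximation as in~\cite{TUV}.

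\section{Model}
\label{sec:model}
\paragraph{Users, Groups and Items}
We use the setting of~\cite{LZ} with $V_{\max}=1$. There are $G\ge1$ base groups and a universal group $0$. The user of round $t\in[T]$ has a membership vector $x_t\in\{0,1\}^{\{0,\dots,G\}}$ with $x_{t,0}=1$, and valuations $v_t\in[0,1]^n$. Group $k$ is \emph{awake} if $x_{t,k}=1$. A slate is a set of $K$ distinct items. We write $v(S)=\sum_{j\in S}v_j$. The user is served a slate $S_t$ and has welfare $W_t=v_t(S_t)$.

\subsection{Feedback Model}
In round $t$ the platform publishes a \emph{request} $Q_t$, which consists of a serving rule $\pi_t$ and a reporting rule. The device draws $S_t\sim\pi_t(x_t)$ and observes the valuations of the items in $S_t$. It then sends a discrete \emph{report} $M_t$, which is a randomized function of $x_t$, $S_t$ and those valuations. The platform sees only $M_t$.

The history $\mathcal F_t$ consists of the requests and reports before round $t$. A \emph{protocol} specifies the law of $Q_t$ given $\mathcal F_t$. This covers platforms with hidden randomness, by passing to the conditional law of their next request.

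\begin{definition}[Local Privacy]
A protocol is \emph{$\eps$-private} if each of its requests satisfies $\Pr(M=\omega\mid x,v)\le e^\eps\Pr(M=\omega\mid x',v')$ for all users $(x,v),(x',v')$ and all reports $\omega$. These probabilities include the draw of the slate. For an integer $\eps\ge1$, a protocol is \emph{$\eps$-bit} if each request allows at most $2^\eps$ different reports.
\end{definition}

\paragraph{Populations}
An \emph{i.i.d.\ population} draws all users from one joint law of $(x,v)$. This is the model of~\cite{LZ}, where unobserved attributes make any joint law possible. An \emph{adaptive population} lets the law of $(x_t,v_t)$ depend on $\mathcal F_t$. Given $\mathcal F_t$, the user is independent of the current request. Adaptive populations include i.i.d.\ populations and all fixed sequences of users.

\subsection{Benchmarks and Metrics}
\begin{definition}[Group Regret]
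The regret of group $k\in\{0,\dots,G\}$ is
\[
R_k(T):=\max_{|S|=K}\sum_{t=1}^T\E\bigl[x_{t,k}\,(v_t(S)-W_t)\bigr].
\]
\end{definition}
For i.i.d.\ populations this is the group regret of~\cite{LZ}. In that case we also write $\rho_k(\pi):=\max_S\E[x_k(v(S)-v(\pi(x)))]$ for the per-round regret of a serving rule $\pi$. Throughout,
\[
\Lambda(\eps):=\min\{\eps,K\}\min\{\eps,G\},\qquad
\Phi:=K\sqrt{nGT/\Lambda(\eps)},\qquad N:=n(G+1).
\]

\section{The Structural Cost of One-Shot Surveys}
\label{sec:survey}
The simplest private design gathers reports once and then chooses a rule. A \emph{survey} of size $T$ draws all $T$ requests before seeing any report, and afterwards outputs a serving rule $\hat\pi$. It is \emph{$\gamma$-fair} if $\E[\rho_k(\hat\pi)]\le\gamma$ for every group $k$ and every i.i.d.\ population.

\begin{theorem}[Private surveys]
\label{thm:survey}
Let $K=1$ and $n\ge2$.
\begin{enumerate}
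\item[(a)] Let $d\ge2$ be an integer with $G\ge3d$ and $\gamma\le\frac1{32(d+1)}$. Every $\gamma$-fair $\eps$-private survey has size
\[
T\ge\frac{2^{\sqrt d/2}}{32\,(e^\eps-1)^2}.
\]
\item[(b)] For $\eps\le1$ and $0<\gamma\le1/2$, there is a $\gamma$-fair $\eps$-private survey of size at most
\[
\frac{n\ln n}{\eps^2}\exp\Bigl(O\bigl(\sqrt{\min\{G,1/\gamma\}}\,\ln(2G)\ln(1/\gamma)\bigr)\Bigr).
\]
\end{enumerate}
\end{theorem}

Proof in Appendix~\ref{app:survey}. The hard instance has $d$ attributes with three values each, and one group for each value. We build two populations for which no serving rule is fair to both. Any useful test between them depends on a hidden intersection, and a survey must fix its tests before it can locate that intersection.

\section{Adaptive Private Approaches}
\label{sec:adaptive}
Once requests may depend on earlier reports, the exponential cost disappears. The following theorem identifies the cost that remains. We write $\ln^+z=\max\{0,\ln z\}$.

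\begin{theorem}[Minimax private group regret]
\label{thm:main}
Let $G\ge1$, $1\le K\le n$, $T\ge1$ and $\eps>0$.
\begin{enumerate}
\item[(a)] Some $\eps$-private protocol satisfies, for every adaptive population and every group $k$,
\[
R_k(T)\le112\,\Phi\sqrt{2+\ln^+\min\{\eps,G\}}.
\]
\item[(b)] If $n\ge2K$, every $\eps$-private protocol has $\max_kR_k(T)\ge\frac1{512}\min\{T,\Phi\}$ on some adaptive population.
\item[(c)] If $n\ge2K$, every $\eps$-private protocol has $\max_kR_k(T)\ge\frac1{512}\min\{T,\Phi/\sqrt K\}$ on some i.i.d.\ population.
\end{enumerate}
For integer $\eps$, all three parts also hold with ``$\eps$-bit'' in place of ``$\eps$-private.''
\end{theorem}

\subsection{Learning from One Rating Bit}
\label{sec:onebit}
\paragraph{Weights and lists}
The platform keeps strictly positive weights on (group, item) pairs, in the polytope
\[
\mathcal W:=\Bigl\{w\in\mathbb R_{\ge0}^N:\ \sum_{k,j}w_{kj}=1,\ \ w_{kj}\le w_k/K\ \text{for all }k,j\Bigr\},
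\qquad w_k:=\sum_jw_{kj}.
\]
The vector $(Kw_{kj}/w_k)_j$ lies in $[0,1]^n$ and sums to $K$. It is therefore the vector of inclusion probabilities of some random slate.

Fix an integer $c\in[K]$. A \emph{ticket} consists of a group $k$ drawn with probability $w_k$, a slate drawn with these inclusion probabilities, and a uniformly random set of $c$ \emph{marked} items of that slate. Thus
\begin{equation}\label{eq:ticket}
\Pr(\text{the ticket has group $k$ and marks item $j$})=c\,w_{kj}.
\end{equation}
A \emph{list} is a sequence of i.i.d.\ tickets, and its first ticket is the \emph{head}. The device \emph{uses} the first ticket whose group is awake, and serves its slate. Such a ticket exists almost surely because group $0$ is always awake. Only the first ticket of each group can be used, so the list can be generated as $G+1$ tickets by sampling groups without replacement.

For a user $(x,v)$ define
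\[
\bar\ell:=\frac{\sum_{k,j}w_{kj}x_k(1-v_j)}{\sum_kw_kx_k},
\qquad
\ell_{kj}:=x_k(1-v_j)+(1-x_k)\bar\ell .
\]
The used ticket has the law of a ticket conditioned on being awake. Hence $\bar\ell$ is the expected average of $1-v_j$ over the served slate, and also over its marked items. We write $\ell_t$ for the vector $\ell$ of round $t$.

\paragraph{Updates}
Fix $q\in[1/2,1)$, and let $D_F$ be the Bregman divergence of $F(w)=-\frac1{q(1-q)}\sum_{k,j}w_{kj}^q$. Starting from uniform weights $w_1$, the platform forms a nonnegative estimate $\hat\ell_t$ and sets
\begin{equation}\label{eq:omd}
w_{t+1}=\arg\min_{w\in\mathcal W}\ \eta\ip{w}{\hat\ell_t}+D_F(w,w_t).
\end{equation}
The weights stay positive because $F$ has infinite slope at zero.

\begin{lemma}[From estimates to group regret]
\label{lem:omd}
Let $\beta\in(0,1]$ and $V>0$. Suppose that in every round, conditionally on $\mathcal F_t$ and the user,
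\[
\E[\hat\ell_{t,kj}]=\beta\ell_{t,kj}+\tfrac{1-\beta}2\quad\text{for all }k,j,
\qquad
\E\Bigl[\sum_{k,j}w_{t,kj}^{2-q}\,\hat\ell_{t,kj}^{\,2}\Bigr]\le V.
\]
With $\eta^2=\frac{2N^{1-q}}{q(1-q)VT}$, every group has $R_k(T)\le\frac K\beta\sqrt{\frac{2N^{1-q}VT}{q(1-q)}}$.
\end{lemma}

\begin{proof}
Fix a group $k$ and a slate $S$. Let $u\in\mathcal W$ put weight $1/K$ on each pair $(k,j)$ with $j\in S$. The definition of $\bar\ell$ gives $\ip{w}{\ell}=\bar\ell$. Therefore
\begin{equation}\label{eq:identity}
K\ip{w_t-u}{\ell_t}=x_{t,k}\bigl(K\bar\ell_t-K+v_t(S)\bigr)
=x_{t,k}\bigl(v_t(S)-\E[W_t\mid\mathcal F_t,x_t,v_t]\bigr).
\end{equation}
The optimality condition in~\eqref{eq:omd} gives
\[
\eta\ip{w_t-u}{\hat\ell_t}\le D_F(u,w_t)-D_F(u,w_{t+1})
+\bigl[\eta\ip{w_t-w_{t+1}}{\hat\ell_t}-D_F(w_{t+1},w_t)\bigr].
\]
The bracket is a sum over coordinates. A coordinate whose weight does not decrease contributes at most zero, since $\hat\ell_t\ge0$. Suppose instead that its weight decreases by $\Delta$. The second derivative $w^{q-2}$ is decreasing in $w$, so the coordinate contributes at most
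$\eta\Delta\hat\ell_{t,kj}-\frac12w_{t,kj}^{q-2}\Delta^2\le\frac{\eta^2}2w_{t,kj}^{2-q}\hat\ell_{t,kj}^{\,2}$.

Next, $D_F(u,w_1)=F(u)-F(w_1)\le\frac{N^{1-q}}{q(1-q)}$. The coordinates of $w_t-u$ sum to zero, so the constant $\frac{1-\beta}2$ drops out in expectation. Summing over rounds,
\[
\beta\sum_t\E\ip{w_t-u}{\ell_t}\le\frac{N^{1-q}}{\eta q(1-q)}+\frac{\eta VT}2 .
\]
Substituting $\eta$ and using~\eqref{eq:identity} proves the claim.
\end{proof}

The loss $\ell_{kj}$ depends on $x$, which the platform never sees. It can still be estimated. If the head is asleep, the device moves on to the rest of the list, and the rest of the list is again a list. So the rating that comes back has the right mean in both cases.

\begin{algorithm}[ht]
\caption{Head-of-List}
\label{alg:onebit}
\textbf{Initialize:} $c=1$, $q=1/2$, $\beta=\tanh(\eps/2)$, and uniform weights $w_1$.\\
\textbf{For} each round $t=1,\dots,T$:
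\begin{enumerate}
\item \textbf{Publish:} Draw a list from $w_t$.
\item \textbf{Serve (on the device):} Use the first awake ticket. For its marked item $j$, draw a bit that equals $1$ with probability $1-v_{t,j}$.
\item \textbf{Report (on the device):} With probability $\beta$, let $M_t$ be this bit. Otherwise let $M_t$ be a fair coin.
\item \textbf{Update (head only):} If the head has group $k$ and marks item $j$, set $\hat\ell_{t,kj}=M_t/w_{t,kj}$. Set all other estimates to zero and apply~\eqref{eq:omd}.
\end{enumerate}
\end{algorithm}

\begin{proposition}[One rating bit]
\label{prop:onebit}
Algorithm~\ref{alg:onebit}, with $\eta=\sqrt{8/T}$, is $\eps$-private. For every adaptive population and every group $k$,
\[
R_k(T)\le\frac{K\sqrt{8n(G+1)T}}{\tanh(\eps/2)} .
\]
\end{proposition}

\begin{proof}
Each report has probability between $\frac{1-\beta}2$ and $\frac{1+\beta}2$, and the ratio of these is $e^\eps$.

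Condition on the history, on the user, and on the head having group $k$ and marked item $j$. If $x_k=1$, the bit of step 2 has mean $1-v_j$. If $x_k=0$, the device serves from an independent list, and the bit has mean $\bar\ell$. In both cases its mean is $\ell_{kj}$. By~\eqref{eq:ticket}, $\E[\hat\ell_{kj}]=\beta\ell_{kj}+\frac{1-\beta}2$ and $\E[\hat\ell_{kj}^{\,2}]\le1/w_{kj}$. Since $\sum_{k,j}\sqrt{w_{kj}}\le\sqrt N$, Lemma~\ref{lem:omd} applies with $V=\sqrt N$.
\end{proof}

On an i.i.d.\ population, the rule of a uniformly random round has expected per-round regret $R_k(T)/T$. For $K=1$ and $\eps\le1$, therefore, $O(nG/(\eps\gamma)^2)$ adaptively queried users suffice for the task of Section~\ref{sec:survey}. When $\gamma$ is a small multiple of $1/G$ this is $O(nG^3/\eps^2)$, while a survey needs $2^{\Omega(\sqrt G)}$.

\subsection{Using a Larger Privacy Budget}
\label{sec:blocks}
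For $\eps\ge3$ a user can report several memberships and several ratings. Each reported rating is informative about each reported group, so the two savings multiply. Set
\[
b=\min\{G,\lfloor\eps/3\rfloor\},\qquad c=\min\{K,\lfloor\eps/3\rfloor\}.
\]
Split $\{0,\dots,G\}$ into $m=\lceil(G+1)/b\rceil$ blocks of size at most $b$. For a block $B$, write $w(B)=\sum_{k\in B}w_k$.

\begin{algorithm}[ht]
\caption{Block Head-of-List}
\label{alg:blocks}
\textbf{Initialize:} $q=1-1/(2+\ln b)$ and uniform weights $w_1$.\\
\textbf{For} each round $t=1,\dots,T$, writing $w=w_t$:
\begin{enumerate}
\item \textbf{Publish:} Draw a list from $w$. Let $k_1$ be the group of its head, $J$ the head's marked set, and $A$ the block containing $k_1$. Independently draw a block $B$ with probability $w(B)$.
\item \textbf{Serve (on the device):} Use the first awake ticket. For each of its marked items $j$, in increasing order, draw a bit that equals $1$ with probability $1-v_{t,j}$.
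\item \textbf{Report (on the device):} With probability $1/2$, send the memberships in $A$, the memberships in $B$, and these $c$ bits. Otherwise send a uniformly random string of the same length.
\item \textbf{Update:} Call the three received parts $x'$, $x''$ and $z$. Index $z$ by $J$ in increasing order, and let $\bar z$ be its average. With $0/0=0$, apply~\eqref{eq:omd} to
\[
\hat\ell_{kj}=\mathbf 1[k\in A,\,j\in J]\,\frac{x'_{k_1}x'_k\,z_j}{c\sum_{l\in A}w_{lj}x'_l}
+\mathbf 1[k\in B]\,\frac{(1-x''_k)\,\bar z}{w(B)} .
\]
\end{enumerate}
\end{algorithm}

\begin{proposition}[Larger budgets]
\label{prop:blocks}
For $\eps\ge3$, Algorithm~\ref{alg:blocks} is $\eps$-private and sends at most $\eps$ bits per user. Choose $\eta$ as in Lemma~\ref{lem:omd} with $V=4(nm)^q/c$. Then $R_k(T)\le112\,\Phi\sqrt{2+\ln b}$ for every adaptive population and every group $k$.
\end{proposition}

Proof in Appendix~\ref{app:blocks}. For $\eps<3$ we have $\tanh(\eps/2)\ge0.3\,\eps$ and $\Lambda(\eps)\le\eps^2$, so Proposition~\ref{prop:onebit} gives $R_k(T)\le14\,\Phi$. The two propositions together prove Theorem~\ref{thm:main}(a).

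\subsection{Limits of Private Intersectional Learning}
\label{sec:limits}
Parts (b) and (c) of Theorem~\ref{thm:main} are proved in Appendix~\ref{app:lower}. Both start from a bound on what one report can reveal about the $nG$ correlations between memberships and valuations. The bound is $O(\Lambda(\eps))$, which is the number of products of a membership bit and a rating bit available to Algorithm~\ref{alg:blocks}.

We then give one hidden group a hidden favorite slate. In an i.i.d.\ population the usual argument ends once the reports carry a constant amount of information, because the platform may then identify the group and concentrate on it. This gives part (c). Learning the slate itself takes order $K$ nats. To exploit this, our adaptive population redraws its favorite slate in every round. Given the history, the new slate is exactly uniform, so the reports never reveal which group is special. Yet the new slate is coupled to agree with one fixed secret slate in most positions. This can be sustained until order $K$ nats have leaked, and it gains the factor $\sqrt K$ in part (b).

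\section{Discussion and Conclusion}
\label{sec:conclusion}
No group regret requires that slates depend on demographics, but the platform does not have to receive them. One private rating bit per user is enough, and for $\eps\le1$ no private report does better by more than a constant factor, under the conditions of Theorem~\ref{thm:main}(b) with $\Phi\le T$.

Privacy does change the role of the number of groups. Take $K=1$. With observed memberships the regret is $O(\sqrt{nT\log(nG)})$~\cite{NM}. At a constant privacy level it is $\Theta(\min\{T,\sqrt{nGT}\})$, even for i.i.d.\ users. Recovering the non-private rate over long horizons takes a privacy budget nearly linear in $G$. If the platform also gives up adaptivity, the cost becomes exponential in $\sqrt G$ at accuracy of order $1/G$.

\paragraph{Limitations.}
For i.i.d.\ populations and $K>1$, our bounds differ by an additional factor $\sqrt K$. The lower bounds need $n\ge2K$, and they do not match the upper bounds at short horizons, where $\Phi>T$ and $K>1$. Our guarantees are the same for all groups and do not shrink with a group's arrival rate. For a rare group with few intersections, the non-private bound of~\cite{LZ} can be smaller. Finally, privacy requires that the device obtain its items without revealing which ones it served. We have not run experiments.

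\paragraph{Future work.}
The main open question is the exact dependence on $K$ for i.i.d.\ users. A second is how many batches of private reports are needed to avoid the exponential cost in Theorem~\ref{thm:survey}.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c): Regret Lower Bounds}
\label{app:lower}
Write $x_k=(1+\xi_k)/2$ for $k\in[G]$ and $v_j=(1+y_j)/2$. Under the \emph{null population} $P_0$, the pair $(\xi,y)$ is uniform on $\{\pm1\}^G\times\{\pm1\}^n$. For a fixed request, let $a_k(M)\in\mathbb R^n$ have coordinates $a_{kj}(M)=\E_0[\xi_ky_j\mid M]$.

\begin{lemma}[Information in one report]
\label{lem:info}
Every $\eps$-private or $\eps$-bit request satisfies $\E_0\sum_{k=1}^G\|a_k(M)\|_2^2\le64\,\Lambda(\eps)$.
\end{lemma}

\begin{proof}
Fix a report $M$. Suppose that the law of $(\xi,y)$ given $M$ has density at most $e^\lambda$ with respect to $P_0$, where $\lambda\ge1$. We claim that
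\begin{equation}\label{eq:pointwise}
\sum_{k,j}a_{kj}^2\le11\min\{\lambda G,\ \lambda K,\ GK,\ \lambda^2\}=11\,\Lambda(\lambda).
\end{equation}
We use the following fact. If a random sign vector $\zeta$ has density at most $e^\lambda$ with respect to the uniform law, its mean $a$ satisfies $\|a\|_2^2\le2\lambda$. Indeed, Jensen's inequality gives $e^{\|a\|_2^2}\le\E e^{\ip a\zeta}\le e^{\lambda+\|a\|_2^2/2}$.

Applying the fact to $\zeta=\xi_ky$ for each $k$ bounds the sum in~\eqref{eq:pointwise} by $2\lambda G$.

Next let $S$ be the served slate and $p_j=\Pr(j\in S\mid M)$, so that $\sum_jp_j=K$. On the event $j\notin S$, the sign $y_j$ is uniform and independent of $(\xi,M)$. Hence $a_{kj}=p_j\,\E_0[\xi_ky_j\mid M,\,j\in S]$. Conditioning also on $j\in S$ raises the density bound to $e^\lambda/p_j$. The fact, applied to $\zeta=y_j\xi$, gives
\[
\sum_ka_{kj}^2\le p_j^2\min\{G,\ 2\lambda+2\ln(1/p_j)\}\le p_j\min\{G,3\lambda\}.
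\]
Summing over $j$ gives the bound $K\min\{G,3\lambda\}$.

Finally, a polynomial $f$ of degree two in uniform signs satisfies $\|f\|_p\le(p-1)\|f\|_2$ for $p\ge2$, by hypercontractivity~\cite[Theorem 9.21]{OD}. Take $f=\sum_{k,j}a_{kj}\xi_ky_j$ and $p=2\lambda$. Then
\[
\|f\|_2^2=\E_0[f\mid M]\le e^{\lambda/p}\|f\|_p\le2\sqrt e\,\lambda\,\|f\|_2 .
\]
So $\sum_{k,j}a_{kj}^2=\|f\|_2^2\le4e\lambda^2$, which completes the proof of~\eqref{eq:pointwise}.

For an $\eps$-private request, the density lies in $[e^{-\eps},e^\eps]$. If $\eps\ge1$, take $\lambda=\eps$. If $\eps<1$, the density is within $2\eps$ of $1$, and Bessel's inequality bounds the sum by $4\eps^2=4\Lambda(\eps)$.

For an $\eps$-bit request, take $\lambda=\max\{\eps,\ln(1/P_0(M))\}$. Then $\Pr(\lambda>\eps+s)\le2^\eps e^{-\eps-s}\le e^{-s}$ for $s\ge0$. As $\eps\ge1$, this gives $\E(\lambda/\eps)^2\le5$. Since $\Lambda(\lambda)\le(\lambda/\eps)^2\Lambda(\eps)$, the expectation is at most $55\,\Lambda(\eps)$.
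\end{proof}

\paragraph{The perturbed laws}
Let $r=\lfloor n/K\rfloor\ge2$, so that $Kr\ge n/2$. Fix $K$ disjoint bins of $r$ items each. Let $\mu$ be the law of the indicator vector $\sigma\in\{0,1\}^n$ of a slate with one independent uniform item from each bin. Let $\bar\sigma$ be its mean. The covariance matrix of $\sigma$ is at most $I/r$, and $\|\sigma-\bar\sigma\|_1\le2K$.

For $0<\delta\le1/(4K)$ and $k\in[G]$, let $P_{k,\sigma}$ have density
\[
1+\delta\,\xi_k\ip{\sigma-\bar\sigma}{y}
\]
with respect to $P_0$. Under this law $\xi$ is uniform and
\begin{equation}\label{eq:means}
\E[v\mid\xi]=\tfrac12\mathbf 1+\tfrac\delta2\,\xi_k(\sigma-\bar\sigma).
\end{equation}
The average of $P_{k,\sigma}$ over $\sigma\sim\mu$ is exactly $P_0$.

For a fixed request, the likelihood ratio of the report under $P_{k,\sigma}$ against $P_0$ is $1+Z_{k,\sigma}$, where $Z_{k,\sigma}=\delta\ip{\sigma-\bar\sigma}{a_k(M)}$. We have $\E_0Z_{k,\sigma}=0$ and $|Z_{k,\sigma}|\le1/2$. The covariance bound and Lemma~\ref{lem:info} give
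\begin{equation}\label{eq:kappa}
\frac1G\sum_{k=1}^G\E_{\sigma\sim\mu}\E_0[Z_{k,\sigma}^2]\le\kappa:=\frac{64\,\delta^2\Lambda(\eps)}{rG}.
\end{equation}

\begin{proof}[Proof of part (b)]
Take $\delta=\min\bigl\{\frac1{4K},\sqrt{\frac{KrG}{512\Lambda(\eps)T}}\bigr\}$, so that $\kappa T\le K/8$.

Marton's transportation inequality~\cite{Marton} states the following. If $\mu$ is a product law on $K$ coordinates and $\nu$ is any law on the same space, there is a coupling of $\nu$ and $\mu$ under which the expected number of differing coordinates is at most $\sqrt{K\,\KL(\nu\|\mu)/2}$. We apply it with the bins as coordinates.

Fix the protocol and a group $k\in[G]$, and draw a secret $\sigma\sim\mu$. We define the users round by round. In round $t$, let $\mu_t$ be the law of $\sigma$ given $\mathcal F_t$ in the process defined so far. Choose a coupling of $\mu_t$ and $\mu$ as in Marton's inequality. With fresh randomness, draw its second component $\sigma_t$ conditionally on its first component being $\sigma$. Then draw the user from $P_{k,\sigma_t}$. For each fixed pair $(k,\sigma)$, the law of the user is a function of $\mathcal F_t$, so this is an adaptive population.

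\emph{The history has the null law.}
Given $\mathcal F_t$, the vector $\sigma_t$ has law $\mu$ and is independent of $Q_t$. So, given $(\mathcal F_t,Q_t)$, the user has law $P_0$. By induction, after averaging over $\sigma$, the sequence of requests and reports has the same law as under the null population. In particular this law does not depend on $k$. It also follows that $\E[x_{t,k}W_t]=K/4$.

\emph{The secret leaks slowly.}
The request is independent of $\sigma$ given $\mathcal F_t$. Given $(\mathcal F_t,Q_t)$, the report depends on $\sigma$ only through $\sigma_t$. The chain rule and data processing for mutual information give
\[
I(\sigma;\mathcal F_{t+1})-I(\sigma;\mathcal F_t)
=I(\sigma;M_t\mid\mathcal F_t,Q_t)\le I(\sigma_t;M_t\mid\mathcal F_t,Q_t).
\]
For fixed $(\mathcal F_t,Q_t)$, the last term is the average over $\sigma'\sim\mu$ of the KL divergence from the report's law under $P_{k,\sigma'}$ to its law under $P_0$. KL divergence is at most $\chi^2$ divergence, so the term is at most $\E_{\sigma'\sim\mu}\E_0[Z_{k,\sigma'}^2]$, evaluated at the request $Q_t$. The law of $Q_t$ is the same for every $k$, so we may average over $k$ and use~\eqref{eq:kappa}. For uniform $k$ and every $t\le T$,
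\[
\E\,\KL(\mu_t\|\mu)=I(\sigma;\mathcal F_t\mid k)\le\kappa T\le K/8 .
\]
Let $\Delta_t$ be the number of bins in which $\sigma$ and $\sigma_t$ differ. Marton's and Jensen's inequalities give $\E\Delta_t\le K/4$.

\emph{The secret slate beats the platform.}
By~\eqref{eq:means},
\[
\E\bigl[x_{t,k}\ip\sigma{v_t}\bigr]=\frac K4+\frac\delta4\,\E\ip\sigma{\sigma_t-\bar\sigma}
=\frac K4+\frac\delta4\Bigl(K-\E\Delta_t-\frac Kr\Bigr)\ge\frac K4+\frac{\delta K}{16}.
\]
Subtract $\E[x_{t,k}W_t]=K/4$ and sum over rounds. For some fixed $(k,\sigma)$, group $k$ has regret at least $\delta KT/16$ against the fixed slate $\sigma$. Since $Kr\ge n/2$, this is at least $\min\{T/64,\ \Phi/512\}$.
\end{proof}

\begin{proof}[Proof of part (c)]
Take $\delta=\min\bigl\{\frac1{4K},\sqrt{\frac{rG}{512\Lambda(\eps)T}}\bigr\}$, so that $\kappa T\le1/8$. Draw $k$ uniformly and $\sigma\sim\mu$, and let the users be i.i.d.\ from $P_{k,\sigma}$.

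We have $-\ln(1+Z)\le-Z+Z^2$ for $|Z|\le1/2$. By the chain rule and~\eqref{eq:kappa}, the KL divergence from the null law of the full history to its law under $P_{k,\sigma}$ is at most $\kappa T$ on average over $(k,\sigma)$. By Pinsker's inequality, the average total variation distance is at most $1/4$.

For a serving rule $\pi$, let
\[
\varphi_{k,\sigma}(\pi)=\E\bigl[x_k\ip{\sigma-\mathbf 1_S}{\sigma-\bar\sigma}\bigr],
\qquad \xi\text{ uniform},\ S\sim\pi(x).
\]
The entries of $\sigma-\bar\sigma$ lie in $[-1/r,1-1/r]$ and are largest on the support of $\sigma$. Hence $0\le\varphi_{k,\sigma}\le K/2$. For every fixed $\pi$, the average of $\varphi_{k,\sigma}(\pi)$ over $\sigma$ is $\frac K2(1-\frac1r)\ge\frac K4$.

By~\eqref{eq:means}, $R_k(T)\ge\frac\delta2\sum_t\E_{k,\sigma}[\varphi_{k,\sigma}(\pi_t)]$. Under the null law, $\pi_t$ is independent of $(k,\sigma)$. Changing measure, the average regret is at least
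\[
\frac{\delta T}2\Bigl(\frac K4-\frac K2\cdot\frac14\Bigr)=\frac{\delta KT}{16}\ge\min\Bigl\{\frac T{64},\ \frac\Phi{512\sqrt K}\Bigr\}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:blocks}: Larger Budgets}
\label{app:blocks}
\begin{proof}
\emph{Privacy.} For a given request, the report has a fixed length $s$ with $3\le s\le2b+c\le\eps$. Each string has probability between $2^{-s-1}$ and $\frac12+2^{-s-1}$. The ratio is $1+2^s\le e^s\le e^\eps$.

\emph{Means.} Fix the history and the user, and condition on whether the report is genuine. Regard $x'$ and $x''$ as restrictions of vectors in $\{0,1\}^{G+1}$ chosen before the list and $B$. These vectors both equal $x$ for a genuine report, and are independent and uniform otherwise. Condition on them too. Let $X_{kj}$ and $Y_{kj}$ be the two terms of $\hat\ell_{kj}$, and let $A(k)$ be the block of $k$.

If $x'_k=0$ then $X_{kj}=0$. Otherwise consider the event that $k_1\in A(k)$, $x'_{k_1}=1$ and $j\in J$. By~\eqref{eq:ticket}, it has probability
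\[
p_{kj}=c\sum_{l\in A(k)}w_{lj}x'_l>0 .
\]
We have $X_{kj}=z_j/p_{kj}$ on this event, and $X_{kj}=0$ off it.

For a genuine report, the head is the used ticket on this event, so $\E X_{kj}=x_k(1-v_j)$. Also $B$ is independent of the list and $\E\bar z=\bar\ell$, so $\E Y_{kj}=(1-x_k)\bar\ell$. These two means sum to $\ell_{kj}$. For a random string, the means are $x'_k/2$ and $(1-x''_k)/2$, whose sum averages to $1/2$. The first condition of Lemma~\ref{lem:omd} therefore holds with $\beta=1/2$.

\emph{Second moments.} In both cases $\E X_{kj}^2\le x'_k/p_{kj}$. For each block $C$ and item $j$, this gives
\[
\sum_{k\in C}w_{kj}^{2-q}\,\E X_{kj}^2\le\frac1c\max_{k\in C}w_{kj}^{1-q}\le\frac1c\Bigl(\sum_{k\in C}w_{kj}\Bigr)^{1-q}.
\]
By concavity, the sum over the $nm$ pairs $(C,j)$ is at most $(nm)^q/c$. For $k\in C$ we also have $\E Y_{kj}^2\le1/w(C)$ and $w_{kj}\le w(C)/K$. Since $c\le K\le n$,
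\[
\sum_{k,j}w_{kj}^{2-q}\,\E Y_{kj}^2\le\sum_C\Bigl(\frac{w(C)}K\Bigr)^{1-q}\le\frac{(Km)^q}K\le\frac{(nm)^q}c .
\]
Using $(X+Y)^2\le2X^2+2Y^2$, the second condition holds with $V=4(nm)^q/c$.

\emph{Regret.} We have $N\le nmb$, $q\ge1/2$ and $b^{1-q}\le e$. Lemma~\ref{lem:omd} gives
\[
R_k(T)\le2K\sqrt{16e\,nmT(2+\ln b)/c}.
\]
Finally, $m\le2G/b$ and $bc\ge\Lambda(\eps)/36$. The claim follows because $2\sqrt{1152\,e}<112$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:survey}: Private Surveys}
\label{app:survey}
\begin{proof}[Proof of part (a)]
A user has attributes $z\in\mathbb Z_3^d$. There is one group $\{z:z_i=\alpha\}$ for each $i\in[d]$ and $\alpha\in\mathbb Z_3$. Any remaining groups are copies of the universal group.

\emph{A signed measure with small Fourier coefficients.}
For $u\in[0,2/3]$, let $\nu_u$ be the law on $\mathbb Z_3^d$ with i.i.d.\ coordinates that equal $0$ with probability $u$ and are otherwise uniform on the other two values. Let $s(z)$ count the zero coordinates of $z$. Then
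\[
H(u):=\E_{\nu_u}\frac1{1+s(z)}=\frac{1-(1-u)^{d+1}}{(d+1)u},\qquad H(0)=1,\qquad H\Bigl(\frac2{d+1}\Bigr)\le\frac12 .
\]
Let $D=\lceil\sqrt{d/15}\rceil$. Suppose that a polynomial $g$ of degree below $D$ were within $1/8$ of $H$ on $[0,2/3]$. Then $|g'|\ge(d+1)/8$ at some point, while $|g-\frac12|\le\frac58$ throughout. Markov's inequality for polynomials says that a polynomial of degree $p$, bounded by $C$ in absolute value on an interval of length $l$, has derivative at most $2p^2C/l$ there. It gives $|g'|\le\frac{15}8(D-1)^2<d/8$, a contradiction.

By the Hahn--Banach and Riesz theorems, there is a signed measure $\psi$ on $[0,2/3]$, of total variation norm $1$, that annihilates all polynomials of degree below $D$ and has $\int H\,d\psi\le-1/8$. Put $h=\int\nu_u\,\psi(du)$. Then
\begin{equation}\label{eq:h}
\sum_z|h(z)|\le1,\qquad\sum_zh(z)=0,\qquad\sum_zh(z)\frac{s(z)}{1+s(z)}\ge\frac18 .
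\end{equation}
A character $\chi$ of $\mathbb Z_3^d$ that depends on exactly $i$ coordinates has mean $((3u-1)/2)^i$ under $\nu_u$. So $\sum_zh(z)\chi(z)$ vanishes if $i<D$, and has absolute value at most $2^{-D}$ otherwise. By Parseval's identity, for uniform $\theta\in\mathbb Z_3^d$ and any real function $\phi$,
\begin{equation}\label{eq:parseval}
\E_\theta\Bigl(\sum_zh(z-\theta)\phi(z)\Bigr)^2\le4^{-D}\|\phi\|_\infty^2 .
\end{equation}

\emph{Two populations with no common fair rule.}
Fix $\theta$. Write $h_\theta(z)=h(z-\theta)$ and $s_\theta(z)=s(z-\theta)$, and set
\[
f^+=\frac{h_\theta}{1+s_\theta},\qquad f^-=-s_\theta f^+,\qquad\text{so that}\quad f^+-f^-=h_\theta .
\]
Choose a probability vector $p\ge|h_\theta|$ on $\mathbb Z_3^d$. In population $P_\theta^\pm$, all items other than item $1$ have value $1/2$, and
\[
\Pr(z,\,v_1=1)=\tfrac12\bigl(p(z)+f^\pm(z)\bigr),\qquad
\Pr(z,\,v_1=0)=\tfrac12\bigl(p(z)-f^\pm(z)\bigr).
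\]
Let $\pi(z)$ be the probability that a rule serves item $1$. Under $P_\theta^+$, the per-round regrets of the $d$ groups $\{z_i=\theta_i\}$ against item $1$ add up to
\[
\rho^+(\pi)=\tfrac12\sum_zs_\theta(z)f^+(z)(1-\pi(z)).
\]
Under $P_\theta^-$, the per-round regret of group $0$ against item $2$ is
\[
\rho^-(\pi)=-\tfrac12\sum_zf^-(z)\pi(z)=\tfrac12\sum_zs_\theta(z)f^+(z)\pi(z).
\]
By~\eqref{eq:h}, $\rho^+(\pi)+\rho^-(\pi)\ge1/16$ for every rule $\pi$. Also, $\rho^-$ takes values in an interval of length at most $1/2$.

Let $\mathrm{TV}_\theta$ be the total variation distance between the survey's histories under the two populations. If the survey is $\gamma$-fair, then
\[
\frac1{16}\le\E^+\bigl[\rho^+(\hat\pi)+\rho^-(\hat\pi)\bigr]\le d\gamma+\gamma+\frac{\mathrm{TV}_\theta}2 .
\]
Thus $\mathrm{TV}_\theta\ge1/16$. By Pinsker's inequality, the KL divergence between the histories is at least $1/128$ for every $\theta$.

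\emph{Each request reveals little.}
Fix a request, and let $Q(\omega\mid z,v_1)$ be the probability of report $\omega$. Let $Q_0(\omega)$ be its minimum over $(z,v_1)$, so that $\sum_\omega Q_0(\omega)\le1$. Then $P_\theta^-(\omega)\ge Q_0(\omega)$ and
\[
P_\theta^+(\omega)-P_\theta^-(\omega)=\sum_zh_\theta(z)\phi_\omega(z),\qquad
\phi_\omega(z)=\tfrac12\bigl(Q(\omega\mid z,1)-Q(\omega\mid z,0)\bigr).
\]
Privacy gives $|\phi_\omega|\le(e^\eps-1)Q_0(\omega)/2$. By~\eqref{eq:parseval}, the $\chi^2$ divergence between the two report laws is at most $4^{-D}(e^\eps-1)^2/4$ on average over $\theta$. The same bound follows for the KL divergence.

The law of a survey's requests does not depend on the population, and the reports are independent given the requests. Hence $T\cdot4^{-D}(e^\eps-1)^2/4\ge1/128$. The claim follows from $4^D\ge2^{\sqrt d/2}$.
\end{proof}

\begin{proof}[Proof of part (b)]
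Let $L=\min\{G,\lceil2/\gamma\rceil\}$. Consider decision lists with at most $L$ entries of the form (base group, item), followed by a default item.

Some such list has $\max_k\rho_k\le\gamma/2$, by the argument of~\cite{TH,GKR}. Start with any default. While some group has regret above $\gamma/2$ against some item, prepend that pair. Each step raises expected welfare by more than $\gamma/2$, so there are at most $2/\gamma$ steps. Deleting repeated groups, and everything after the first universal entry, leaves at most $L$ base-group entries.

For any such list, the regret of group $k$ against item $j$ is a signed sum of at most $L+2$ terms $\E[C(x)v_{j'}]$, where $C$ is a conjunction of at most $L+1$ literals. Let $\tau=\gamma/(8(L+2))$. Suppose that, with probability at least $1-\gamma/4$, we estimate all such terms within $\tau$. On that event, the list with the smallest estimated maximum regret has true maximum regret at most $3\gamma/4$. Since per-round regret is at most $1$, outputting this list is $\gamma$-fair.

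It remains to estimate the terms. A rescaled Chebyshev polynomial $g$ of degree $D$ has $g(0)=1$ and $|g|\le2e^{-2D/\sqrt{L+1}}$ on $[1,L+1]$. Choose $D=O(\sqrt L\ln(1/\gamma))$ so that this bound is at most $\tau/2$. Applying $g$ to the number of violated literals approximates $C$ within $\tau/2$, by a polynomial in $x$ of degree at most $D$ that is bounded by $1$. There are $m\le(G+1)^D$ parities $\chi$ of degree at most $D$. By Parseval's identity and Cauchy--Schwarz, the coefficients of this polynomial have absolute sum at most $\sqrt m$.

It is therefore enough to estimate each of the $nm$ numbers $\E[\chi(x)v_j]$ within $\tau/(2\sqrt m)$. For each one, reserve a set of users in advance. Each of them is served item $j$ and reports a random sign with mean $\tanh(\eps/2)\chi(x)v_j$, which is $\eps$-private. By Hoeffding's inequality and a union bound, $O(m\tau^{-2}\eps^{-2}\ln(nm/\gamma))$ users per number suffice. Multiplying by $nm$ gives the stated size.
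\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AAKRZ} K.~Acharya, E.~R.~Arunachaleswaran, S.~Kannan, A.~Roth, J.~Ziani. Oracle efficient algorithms for groupwise regret. ICLR, 2024.
\bibitem{ABL} J.-Y.~Audibert, S.~Bubeck, G.~Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 39(1), 2014.
\bibitem{BL} A.~Blum, T.~Lykouris. Advancing subgroup fairness via sleeping experts. ITCS, 2020.
\bibitem{BM} A.~Blum, Y.~Mansour. From external to internal regret. \emph{JMLR}, 8, 2007.
\bibitem{CZZYCW} X.~Chen, K.~Zheng, Z.~Zhou, Y.~Yang, W.~Chen, L.~Wang. (Locally) differentially private combinatorial semi-bandits. ICML, 2020.
\bibitem{CV} A.~Chernov, V.~Vovk. Prediction with expert evaluators' advice. ALT, 2009.
\bibitem{DagF} Y.~Dagan, V.~Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.
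\bibitem{DaniF} A.~Daniely, V.~Feldman. Locally private learning without interaction requires separation. NeurIPS, 2019.
\bibitem{FSSW} Y.~Freund, R.~Schapire, Y.~Singer, M.~Warmuth. Using and combining predictors that specialize. STOC, 1997.
\bibitem{GKR} I.~Globus-Harris, M.~Kearns, A.~Roth. An algorithmic framework for bias bounties. FAccT, 2022.
\bibitem{HKRR} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, G.~Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.
\bibitem{Hen} W.~J.~Hendricks. The stationary distribution of an interesting Markov chain. \emph{Journal of Applied Probability}, 9, 1972.
\bibitem{JKMORSU} M.~Jagielski, M.~Kearns, J.~Mao, A.~Oprea, A.~Roth, S.~Sharifi-Malvajerdi, J.~Ullman. Differentially private fair learning. ICML, 2019.
\bibitem{Kale} S.~Kale. Multiarmed bandits with limited expert advice. COLT, 2014.
\bibitem{KLNRS} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, A.~Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 40(3), 2011.
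\bibitem{Kyle} A.~S.~Kyle. Continuous auctions and insider trading. \emph{Econometrica}, 53(6), 1985.
\bibitem{LZ} C.~Ling, J.~Ziani. Fair recommender systems for intersecting groups. arXiv:2610.40936, 2026.
\bibitem{Marton} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory}, 32(3), 1986.
\bibitem{MOS} H.~Mozannar, M.~Ohannessian, N.~Srebro. Fair learning with private demographic data. ICML, 2020.
\bibitem{NM} Q.~Nguyen, N.~Mehta. Near-optimal per-action regret bounds for sleeping bandits. AISTATS, 2024.
\bibitem{NS} N.~Nisan, M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 4, 1994.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Shamir} O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.
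\bibitem{TUV} J.~Thaler, J.~Ullman, S.~Vadhan. Faster algorithms for privately releasing marginals. ICALP, 2012.
\bibitem{TH} C.~Tosh, D.~Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML, 2022.
\bibitem{ZCHLW} K.~Zheng, T.~Cai, W.~Huang, Z.~Li, L.~Wang. Locally differentially private (contextual) bandits learning. NeurIPS, 2020.
\end{thebibliography}

\end{document}
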